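# Exact pointwise rates in nonparametric regression for directional data

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Directions recorded together with covariates arise in the study of winds, animal movement and rock magnetism. They differ from Euclidean responses in that their mean determines the amount of noise. If $Y$ lies on the unit sphere $\mathcal S_{p-1}$ of $\mathbf R^p$, $X\in\mathbf R^d$ and $r(u)=E(Y|X=u)$, then

$$v(u)=E\big(\|Y-r(u)\|^2\,\big|\,X=u\big)=1-\|r(u)\|^2. \tag{1.1}$$

A smoothness assumption on $r$ is therefore also one on the variance, which vanishes where $r$ touches the sphere.

The effect of high concentration has been studied for samples without covariates. Paindaveine and Verdebout (2020) showed that the spherical mean then converges faster than $n^{-1/2}$. Finite sample confidence sets for a mean direction were given by Hotz and Kelma (2016).

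In Euclidean smoothing, the pointwise rate for a function of smoothness $s$ is $n^{-s/(2s+d)}$ (Stone (1980)). Gaïffas (2005) found how it changes when a univariate design density vanishes or explodes at the point. The work closest to ours is that of Patschkowski and Rohde (2016). For densities of smoothness $s\le2$, they showed that the rate improves as the density becomes small, reaching $n^{-s/(s+d)}$ up to logarithms. Ray and Schmidt-Hieber (2016, 2017) reach higher smoothness by requiring the derivatives to be bounded by powers of the function. For $s>2$ this excludes even a quadratic zero.

For directional responses, Boente and Fraiman (1991) estimate the mean direction $g(x)=r(x)/\|r(x)\|$ by normalized kernel and nearest neighbor averages. For Lipschitz $r$ their kernel estimates have the strong rate $(\log n/n)^{1/(d+2)}$ and a normal limit at the rate $n^{-1/(d+2)}$. Their limit theorem and confidence regions assume a positive definite covariance, which by (1.1) excludes $\|r(x)\|=1$. Later work on rates and inference for such responses includes Schötz (2022) and Miyazaki and Im (2026).

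We determine how far these rates can be improved, at each regression function and for every $s>0$. We assume independent observations, a design density bounded above and below near $x$, and that $r$ lies in the interior of a known Hölder ball, with $r(x)\ne0$. Nothing else is assumed about the conditional law. The local minimax rate for $g(x)$ at $r$ is then the root $\delta_n(r)$ of

$$n\int_{\|u-x\|^s\le\delta}\frac{\delta^2}{\delta+1-\|r(u)\|^2}\,du=1 .$$

One estimate attains this rate at every $r$, with no logarithmic loss and with a constant depending on $r$. One confidence cap, valid over the whole model in finite samples, has radius of this order at every $r$. No uniformly valid region has smaller order under all laws with regression function $r$.

For Lipschitz $r$, the exponent $1/(d+2)$ thus improves to $1/(d+1)$ when $\|r(x)\|=1$, and no further. The case $s\le2$ parallels Patschkowski and Rohde (2016). Our main contribution is the case $s>2$, where the rate depends on the shape of the contact between $r$ and the sphere. For instance, when $d=2$ and $s\ge6$, quadratic contact along two crossing lines gives $(n\log n)^{-2/3}$, and along a cusp it gives $n^{-12/17}$. We also show that regions which use the carriers only through their distances to $x$ can lose a power of $n$.

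Several tools are borrowed. The lower bound is a two-point Hellinger argument, as in Donoho and Liu (1991), and judging confidence sets function by function follows Cai, Low and Xia (2013). The estimate is built from bounded pairwise comparisons, in the manner of Baraud, Birgé and Sart (2017). The use of resolution of singularities to evaluate integrals goes back to Atiyah (1970), among others, and was developed in statistics by Watanabe (2009). Here it also yields the mean value inequality on which the upper bound rests.

Section 2 introduces the rate and describes its form. Section 3 contains the lower bounds, the estimate, its mean square and strong rates, and the confidence regions. Section 4 treats radial weights, uniformity in $r$, and binary responses.

**2. The local rate of a regression function.** Fix $p\ge2$, $s>0$, $L>1$ and $0<f_0\le f_1$, and take $x=0$. Let $U$ be the closed unit ball of $\mathbf R^d$ and $k$ the largest integer smaller than $s$. Denote by $\|r\|_s$ the least common bound, on $U$, for the partial derivatives of $r$ of orders $0,\dots,k$ and for the Hölder constants, with exponent $s-k$, of those of order $k$. Let $\mathcal P$, assumed nonempty, be the set of laws of $(X,Y)$ on $\mathbf R^d\times\mathcal S_{p-1}$ which satisfy the following assumptions.

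H1. On $U$, the vector $X$ has a density $f$ with $f_0\le f\le f_1$.

H2. $\|r\|_s\le L$.

H3. $r(0)\ne0$.

The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Unless stated otherwise, the constants depend only on $s,L,d,p,f_0,f_1$.

Let $\Theta$ be the compact set of polynomial maps $R:\mathbf R^d\to\mathbf R^p$ of degree at most $k$ whose value and partial derivatives at $0$ have norm at most $L$. It contains the Taylor polynomial $R_r$ of $r$ at $0$. Put $V_R=|1-\|R\|^2|$. For $u\in U$ and $R,Q\in\Theta$,

$$\|r(u)-R_r(u)\|+|v(u)-V_{R_r}(u)|\le C\|u\|^s,\qquad |V_R(u)-V_Q(u)|\le C\|R(u)-Q(u)\|. \tag{2.1}$$

For a bounded measurable $V\ge0$ and $0<\delta\le1$, define

$$U_\delta=\{u:\|u\|^s\le\delta\},\qquad I(V,\delta)=\int_{U_\delta}\frac{\delta^2}{\delta+V(u)}\,du .$$

The function $\delta\mapsto I(V,\delta)/\delta$ is continuous and increasing, and tends to $0$ with $\delta$. Choose $n_0\geq 2$ so that $n_0I(V,1)\ge1$ whenever $V\le1$ or $V=V_R$ with $R\in\Theta$. For real $n\ge n_0$, let $\delta_n(r)$ be the unique root of

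$$nI(v,\delta)=1. \tag{2.2}$$

THEOREM 2.1. Let $r$ be the regression function of a law in $\mathcal P$. There are a real number $d_*$ and an integer $0\le\nu\le d$, determined by $s$ and $R_r$, such that

$$\delta_n(r)\asymp(n\log^\nu n)^{-s/(2s+d_*)},$$

with constants depending on $r$. Moreover:

(i) if $\|r(0)\|<1$, then $d_*=d$ and $\nu=0$;

(ii) if $\|r(0)\|=1$ and $s\le2$, then $d_*=d-s$ and $\nu=0$;

(iii) if $\|r(0)\|=1$ and $s>2$, then $d-s\le d_*\le d-2$.

REMARK 2.1. For any polynomial $T_0\ge0$, the function $r=(1-cT_0)e_1$, with $c$ small and $e_1$ the first canonical vector, has $v\asymp T_0$ on $U$. Some of the resulting rates follow.

| $T_0(u)$ | Range | Order of $\delta_n(r)$ |
|---|---|---|
| $0$ | $s>0$ | $n^{-s/(s+d)}$ |
| $u_1^2$ | $s>2$ | $n^{-2s/(3s+2d-2)}$ |
| $u_1^2+u_2^2$ | $s>2,\ d\ge2$ | $(n\log n)^{-s/(2s+d-2)}$ |
| $u_1^2+\dots+u_j^2$ | $s>2,\ 3\le j\le d$ | $n^{-s/(2s+d-2)}$ |
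| $u_1^2u_2^2$ | $s>4,\ d=2$ | $(n\log n)^{-2/3}$ |
| $(u_1^2-u_2^3)^2$ | $s\ge6,\ d=2$ | $n^{-12/17}$ |

For a sum of $j$ squares, $I(T_0,h^s)\asymp h^{2s+d-j}\int_0^h t^{j-1}(h^s+t^2)^{-1}dt$. For the fifth line, the product of two independent uniform variables on $[0,1]$ has density $\log(1/t)$, whence $I(T_0,\delta)\asymp\delta^{3/2}\log(2/\delta)$. For the last, put $u_1=\delta^{1/4}y_1$ and $u_2=\delta^{1/6}y_2$. The transformed domain contains the unit disc, and $\{1+(y_1^2-y_2^3)^2\}^{-1}$ is integrable on $\mathbf R^2$, so $I(T_0,\delta)\asymp\delta^{17/12}$.

The proof of Theorem 2.1 uses the resolution theorem of Hironaka (1964), in the form given by Watanabe (2009, Theorem 2.3).

LEMMA 2.1. Let $F$ be real analytic and nonconstant near $0\in\mathbf R^d$, with $F(0)=0$. There are an open neighborhood $W$ of $0$, a $d$-dimensional real analytic manifold $M$ and a proper analytic map $\pi:M\to W$ with the following properties. The map $\pi$ is an analytic isomorphism from $\{F\circ\pi\ne0\}$ onto $W\cap\{F\ne0\}$. Each zero of $F\circ\pi$ is the origin of local coordinates in which both $F\circ\pi$ and $\det\pi'$ are monomials multiplied by nonvanishing analytic functions.

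Part (a) of the next lemma gives the form of the rate. Part (b) will convert a bound on an integral into a bound at the point of interest.

LEMMA 2.2. Let $T$ be a real polynomial on $\mathbf R^d$. The following hold for $0<\delta\le1$, with constants depending on $T$.

(a) There are $d_*\in[d-s,d]$ and an integer $0\le\nu\le d$ such that
$$I(|T|,\delta)\asymp\delta^{2+d_*/s}\log^\nu(2/\delta).$$

(b) Every difference $D$ of two elements of $\Theta$ satisfies

$$\|D(0)\|\le C\delta\left\{1+\frac1{I(|T|,\delta)}\int_{U_\delta}\frac{\|D\|^2}{\delta+|T|+\|D\|}\,du\right\}.$$

Proof. Both statements are immediate when $\delta$ is bounded away from $0$, so let $\delta=h^s$ be small. Put

$$\omega=(h^s+|T|)^{-1},\qquad \Omega(h)=\int_{\|u\|\le h}\omega\,du=\delta^{-2}I(|T|,\delta).$$

For $a\ge0$ and $q\ge\delta$ we have $a^2/(q+a)\ge\delta(a-\delta)/(2q)$. Indeed, the right side is negative if $a<\delta$, and otherwise $a/(q+a)\ge\delta/(2q)$. Hence (b) follows from the mean value inequality

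$$\|D(0)\|\le Ch^s+\frac C{\Omega(h)}\int_{\|u\|\le h}\|D\|\,\omega\,du. \tag{2.3}$$

If $T\equiv0$, then (a) holds with $d_*=d-s$ and $\nu=0$, and (2.3) is the same statement as for $T\equiv1$. We may thus assume $T\not\equiv0$.

Apply Lemma 2.1 to $F(u)=T(u)\|u\|^2$. Convergent power series factor uniquely, so $T\circ\pi$ and $\|\pi\|^2$ are also, locally, monomials times nonvanishing functions. The exponents for $\|\pi\|^2$ are even. Cover the compact set $\pi^{-1}(0)$ by finitely many coordinate cubes $(-1,1)^d$ centered at points of it, with these representations valid on a neighborhood of each closed cube. As $\pi$ is proper, the cubes cover $\pi^{-1}\{\|u\|\le h\}$ for small $h$.

On the $j$th cube there are multi-indices $\mathbf a$, $\mathbf b\ne0$ and $\mathbf c$ such that

$$|T(\pi(t))|\asymp|t^{\mathbf a}|,\qquad \kappa^{-1}|t^{\mathbf b}|\le\|\pi(t)\|\le\kappa|t^{\mathbf b}|,\qquad|\det\pi'(t)|\asymp|t^{\mathbf c}|,$$

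where $\kappa\ge1$ is common to all cubes. Let

$$m_h(t)=\frac{|t^{\mathbf c}|}{h^s+|t^{\mathbf a}|},\qquad G_j(h)=\{t\in(-1,1)^d:|t^{\mathbf b}|\le h\},\qquad\Omega_j(h)=\int_{G_j(h)}m_h\,dt .$$

Since $\pi$ is a diffeomorphism outside null sets, a change of variables gives

$$c\max_j\Omega_j(h/\kappa)\le\Omega(h)\le C\sum_j\Omega_j(\kappa h). \tag{2.4}$$

To prove (a), put $\ell=\log(1/h)$ and substitute $|t_i|=h^{z_i}$. Then

$$\Omega_j(h)\asymp\ell^d\int_Ze^{-\ell\varphi(z)}dz,\qquad \varphi(z)=\sum_i(\mathbf c_i+1)z_i-\min(s,\mathbf a'z),$$

where $Z=\{z\ge0:\mathbf b'z\ge1\}$. The function $\varphi$ is convex and piecewise linear, and tends to infinity on $Z$. It attains its minimum $d_j$ on a polytope $Z_0$, of dimension $\nu_j$ say.

Let $Z_\eta=\{z\in Z:\varphi(z)\le d_j+\eta\}$. The distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining inequalities (Hoffman (1952)). So $Z_\eta$ lies within $C\eta$ of $Z_0$, and has volume at most $C\eta^{d-\nu_j}(1+\eta)^{\nu_j}$. For $\eta\le1/2$ it contains $(1-\eta)Z_0+\eta Z_1$. As $Z_1$ has interior points, its volume is then at least $c\eta^{d-\nu_j}$. Therefore

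$$\Omega_j(h)\asymp\ell^dh^{d_j}\int_0^\infty\ell e^{-\ell\eta}\,\mathrm{vol}(Z_\eta)\,d\eta\asymp h^{d_j}\ell^{\nu_j}.$$

By (2.4), the estimate in (a) holds with $d_*=\min_jd_j$ and $\nu=\max\{\nu_j:d_j=d_*\}$. The bounds $ch^d\le\Omega(h)\le Ch^{d-s}$ give $d-s\le d_*\le d$.

To prove (2.3), fix a cube, an integer $N\ge s\sum_i\mathbf b_i$, and distinct numbers $\xi_1,\dots,\xi_N$ in $(0,\kappa^{-2}]$. Write $t^{(i,\xi)}$ for the point obtained from $t$ by multiplying its $i$th coordinate by $\xi$.

If $t\in G_j(\kappa h)$, the smallest of the $|t_i|$ with $\mathbf b_i>0$ satisfies $|t_i|^N\le(\kappa h)^s$. For this $i$, consider $\xi\mapsto D(\pi(t^{(i,\xi)}))$ on $[0,1]$. Its value at $0$ is $D(0)$, because $\pi$ vanishes where $t_i=0$. Its $N$th derivative is bounded by $C|t_i|^N\le Ch^s$, uniformly in $D$, because $\Theta$ is bounded. Lagrange interpolation at $\xi_1,\dots,\xi_N$ gives

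$$\|D(0)\|\le Ch^s+C\sum_{i:\,\mathbf b_i>0}\ \sum_{l=1}^N\big\|D(\pi(t^{(i,\xi_l)}))\big\|,\qquad t\in G_j(\kappa h).$$

Multiply by $m_h(t)$ and integrate over $G_j(\kappa h)$. Each map $t\mapsto t^{(i,\xi_l)}$ has constant Jacobian and sends $G_j(\kappa h)$ into $G_j(h/\kappa)$, where $\|\pi\|\le h$. It multiplies $|t^{\mathbf c}|$ by a constant and does not increase $|t^{\mathbf a}|$, so $m_h(t)\le Cm_h(t^{(i,\xi_l)})$. Using also $m_h\ge m_{\kappa h}$, we obtain

$$\big(\|D(0)\|-Ch^s\big)_+\,\Omega_j(\kappa h)\le C\int_{G_j(h/\kappa)}\|D\circ\pi\|\,m_h\,dt\le C\int_{\|u\|\le h}\|D\|\,\omega\,du .$$

Summing over $j$ and using (2.4) proves (2.3). ∎

PROOF OF THEOREM 2.1. Let $T=1-\|R_r\|^2$. By (2.1), $\delta+v\asymp\delta+|T|$ on $U_\delta$. The form of $\delta_n(r)$ thus follows from (2.2) and Lemma 2.2(a). If $v(0)>0$, then $I(v,\delta)\asymp\delta^{2+d/s}$, which is (i).

If $v(0)=0$, then $v$ has a minimum at $0$, and its gradient vanishes there when $s>1$. So $v(u)\le C\|u\|^{\min(s,2)}$, and

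$$ch^{2s+d-\min(s,2)}\le I(v,h^s)\le Ch^{s+d}.$$

This gives (ii) and (iii). ∎

**3. Optimal estimation of the mean direction.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent with law $P\in\mathcal P$, and let $r,v,g$ refer to $P$. Throughout, $r_0$ is the regression function of some law in $\mathcal P$, with variance function $v_0$ and mean direction $g_0$. Any rate can be beaten at a single function by a constant estimate, so we measure risk over the neighborhoods

$$\mathcal P_n(r_0)=\Big\{P\in\mathcal P:\ \sup_U|v-v_0|\le\delta_n(r_0)\Big\}.$$

Confidence regions need no neighborhood. A sequence of regions $\mathcal R_n$ is called *honest* at level $1-\alpha$ if

$$\liminf_n\ \inf_{P\in\mathcal P}P\{g(0)\in\mathcal R_n\}\ge1-\alpha .$$

**Lower bounds.**

Let $\sigma$ be the uniform law on $\mathcal S_{p-1}$ and $\epsilon_y$ the unit mass at $y$. Fix any law of $X$ satisfying H1. Let $P_{r_0}$ be the joint law under which $Y$, given $X=u$, has distribution

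$$\|r_0(u)\|\,\epsilon_{g_0(u)}+(1-\|r_0(u)\|)\,\sigma .$$

Its regression function is $r_0$.

THEOREM 3.1. Assume that $\|r_0\|_s<L$ and let $0<\alpha<1/3$. There is $c>0$, depending also on $r_0$ and $\alpha$, such that:

(a) for $n\ge n_0$, every estimate $\tilde g_n$ satisfies
$$\sup_{P\in\mathcal P_n(r_0)}E_P\|\tilde g_n-g(0)\|^2\ge c\,\delta_n(r_0)^2;$$

(b) every sequence of regions honest at level $1-\alpha$ satisfies
$$\liminf_nP_{r_0}\{\operatorname{diam}\mathcal R_n\ge c\,\delta_n(r_0)\}\ge1-3\alpha .$$

Proof. Let $\chi:\mathbf R^d\to[0,1]$ be smooth, radial and supported in $U$, with $\chi(0)=1$. Put $\delta=\delta_n(r_0)$ and $\phi(u)=\eta\delta\chi(u/\delta^{1/s})$, where $0<\eta\le1/4$. Let $e$ be a unit vector orthogonal to $r_0(0)$. Write $P_0=P_{r_0}$, and define $P_1$ by the same law of $X$ and

$$P_1(dy|u)=(1-\phi(u))\,P_0(dy|u)+\phi(u)(1+e'y)\,\sigma(dy).$$

Its regression function is $r_1=r_0+\phi\,(e/p-r_0)$. We have $\|\phi\|_s\le C\eta$, so Leibniz's rule gives $\|r_1\|_s\le L$ for small $\eta$. Also $r_1(0)\ne0$ and $|v_1-v_0|\le2\|r_1-r_0\|\le\delta$. Thus $P_0,P_1\in\mathcal P_n(r_0)$. Since $\|r_1(0)\|\le1$,

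$$\|g_1(0)-g_0(0)\|\ge e'g_1(0)\ge\eta\delta/p. \tag{3.1}$$

For finite measures let $H^2(A,B)=\int(\sqrt{dA}-\sqrt{dB})^2$. It satisfies $H^2(A_1+A_2,B_1+B_2)\le H^2(A_1,B_1)+H^2(A_2,B_2)$. Suppose that a probability $A+w\sigma$, with $A$ a nonnegative measure and $w\ge0$, is perturbed as above. The part $A$ is multiplied by $1-\phi$, and the density $w$ changes by at most $2\phi$. So the squared Hellinger distance between the two laws is at most

$$\phi^2+\min(2\phi,4\phi^2/w)\le\frac{10\,\eta\,\delta^2}{\delta+w}. \tag{3.2}$$

Here $w=1-\|r_0\|\ge v_0/2$, and $\phi$ vanishes outside $U_\delta$. Hence

$$nH^2(P_0,P_1)\le20\,\eta f_1\,nI(v_0,\delta)=20\,\eta f_1 .$$

The total variation distance between the two laws of the sample is at most $(nH^2)^{1/2}$, which is at most $\alpha$ for small $\eta$.

By (3.1), any estimate has error at least $\eta\delta/(2p)$ with probability at least $(1-\alpha)/2$ under one of the two laws. This proves (a). Under $P_0$, an honest region contains both $g_0(0)$ and $g_1(0)$ with probability at least $1-3\alpha-o(1)$. This proves (b). ∎

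REMARK 3.1. The theorem concerns the least favorable conditional laws with a given regression function. It is not a lower bound within a narrower family, such as that of von Mises and Fisher. The upper bounds below hold for all conditional laws.

**Convergence rates.**

By (1.1), a candidate for $r$ is also a candidate for the variance. We let each candidate select its own window, and compare it there with all the others by weighted least squares.

Let $\lambda\ge1$ satisfy $n/\lambda\ge n_0$. We take $\lambda=1$ except for the strong rates. For $R\in\Theta$ put $\Lambda_R(\delta)=nI(V_R,\delta)$, and let $\Delta(R)$ be the smallest $\delta\in\{1,1/2,1/4,\dots\}$ with $\Lambda_R(\delta)\ge\lambda$. Define

$$\Psi_\delta(R,Q)=\sum_{i:\,X_i\in U_\delta}\frac{\|Y_i-R(X_i)\|^2-\|Y_i-Q(X_i)\|^2}{\delta+V_R(X_i)+V_Q(X_i)+\|R(X_i)-Q(X_i)\|},$$

$$S_n(R)=\sup_{Q\in\Theta}\frac{\Psi_{\Delta(R)}(R,Q)}{\Lambda_R(\Delta(R))}.$$

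Note that $\Psi_\delta(R,Q)=-\Psi_\delta(Q,R)$. Choose $\hat R\in\Theta$ with $S_n(\hat R)<\inf_\Theta S_n+1$. Let $\hat g_n=\hat R(0)/\|\hat R(0)\|$, or any fixed unit vector if $\hat R(0)=0$.

The function $S_n$ is continuous on each set $\{R:\Delta(R)=\delta\}$. So $\hat R$ can be chosen measurably from countable dense subsets of these sets. Apart from $\lambda$, the only constants used by the estimate are $s$ and $L$.

THEOREM 3.2. Let $\lambda=1$. For every regression function $r_0$ of a law in $\mathcal P$,

$$\limsup_n\ \delta_n(r_0)^{-2}\sup_{P\in\mathcal P_n(r_0)}E_P\|\hat g_n-g(0)\|^2<\infty .$$

Together with Theorem 3.1(a), this shows that $\delta_n(r_0)$ is the local minimax rate whenever $\|r_0\|_s<L$.

We need three lemmas. The first combines Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) with Talagrand's inequality (see Massart (2000)).

LEMMA 3.1. Let $Z_1,\dots,Z_n$ be i.i.d., and let $\mathcal F$ be a pointwise separable VC-subgraph class with envelope $F\le M$, where $M$ is a constant. For $z>0$, with probability at least $1-e^{-z}$,

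$$\sup_{\psi\in\mathcal F}\Big|\sum_{i=1}^n\{\psi(Z_i)-E\psi(Z_i)\}\Big|\le C\big\{(nEF^2)^{1/2}(1+z^{1/2})+Mz\big\},$$

where $C$ depends only on the VC index.

For $P\in\mathcal P$ write $R^*=R_r$, $V^*=V_{R^*}$, $\Lambda^*=\Lambda_{R^*}$ and

$$J_\delta(R)=n\int_{U_\delta}\frac{\|R-R^*\|^2}{\delta+V^*+\|R-R^*\|}\,du .$$

LEMMA 3.2. Let $P\in\mathcal P$ and $0<\delta\le1$.

(a) For every $R\in\Theta$, with all terms evaluated at $\delta$,

$$\Lambda_R\le C\{\Lambda^*+(\Lambda^*J(R))^{1/2}\},\qquad\Lambda^*\le C\{\Lambda_R+(\Lambda_RJ(R))^{1/2}\}.$$

(b) For $t\ge1$, with probability at least $1-Ce^{-ct}$,

$$\Psi_\delta(R^*,R)\le-cJ_\delta(R)+C\Lambda^*(\delta)+t\qquad\text{for all }R\in\Theta .$$

Proof. Put $D=R-R^*$, $a=\|D\|$, $q=\delta+V^*$ and $\tilde q=\delta+V_R$. By (2.1), $|q-\tilde q|\le Ca$. Hence $\tilde q+a\asymp q+a$, and the denominator in $\Psi_\delta(R^*,R)$ lies between $q+a$ and $C(q+a)$.

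(a) Where $\tilde q\ge q/2$, we have $\delta^2/\tilde q\le2\delta^2/q$. Elsewhere $a\ge cq$, so $a^2/(q+a)\ge cq$ and

$$\frac{\delta^2}{\tilde q}\le\delta\le C\Big(\frac{\delta^2}q\cdot\frac{a^2}{q+a}\Big)^{1/2}.$$

Integration and the Cauchy–Schwarz inequality give the first bound. The second follows by exchanging $q$ and $\tilde q$.

(b) Write $\Psi_\delta(R^*,R)=\sum_i\psi_R(X_i,Y_i)$. The numerator of $\psi_R(u,y)$ is $2D'(y-R^*)-a^2$. For $u\in U_\delta$ its conditional mean is

$$2D'(r-R^*)-a^2\le-a^2/2+C\delta^2 .$$

By H1 there is $c_1\in(0,1]$ such that

$$nE\psi_R\le-c_1J_\delta(R)+C\Lambda^*(\delta). \tag{3.3}$$

Regard $\delta$, the radius of $U_\delta$ and the coefficients of $R$ and $R^*$ as free parameters. The subgraphs of the functions $\psi_R$ then belong to a single semialgebraic family. They are Boolean combinations of boundedly many polynomial inequalities of bounded degree. So they form a VC class whose index depends only on $d,p,k$ (van der Vaart and Wellner (1996, Section 2.6)). The class is pointwise separable, by continuity in $R$.

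We next find an envelope. The set $\mathcal D_t=\{R-R^*:R\in\Theta,\ J_\delta(R)\le t\}$ is a compact subset of a space of fixed finite dimension. Choose in it a basis $D_1,\dots,D_m$ of its span with the largest absolute determinant. By Cramer's rule, every $D\in\mathcal D_t$ has coordinates in $[-1,1]$ in this basis. Thus $\|D\|\le A$ on $U$, where $A=\sum_j\|D_j\|\le C$, and

$$n\int_{U_\delta}\frac{A^2}{q+A}\,du\le m\sum_{j=1}^mn\int_{U_\delta}\frac{\|D_j\|^2}{q+\|D_j\|}\,du\le m^2t .$$

The functions $\psi_R$ with $J_\delta(R)\le t$ therefore have the bounded envelope

$$F(u,y)=\mathbf 1_{U_\delta}(u)\,\frac A{q+A}\,\big(2\|y-R^*\|+A\big).$$

By (1.1) and (2.1), $E(\|Y-R^*(u)\|^2|X=u)=v+\|r-R^*\|^2\le Cq$ on $U_\delta$. Since also $A^2\le CA$,

$$nEF^2\le Cn\int_{U_\delta}\frac{A^2}{q+A}\,du\le Ct .$$

Apply Lemma 3.1 with $z$ a small multiple of $t$. With probability at least $1-Ce^{-ct}$,

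$$\sup\big\{|\Psi_\delta(R^*,R)-nE\psi_R|:J_\delta(R)\le t\big\}\le c_1t/4 .$$

For bounded $t$ this holds trivially, by enlarging $C$.

Use this bound at all the levels $2^jt$, $j\ge0$. The total exceptional probability is at most $Ce^{-ct}$. For each $R$, the first level not below $J_\delta(R)$ is at most $t+2J_\delta(R)$. So the deviation at $R$ is at most $t+c_1J_\delta(R)/2$, and (3.3) completes the proof. ∎

LEMMA 3.3. Let $\gamma=15+3d/s$. There is a constant $\tau_0\ge1$ such that the following hold for $\tau\ge\tau_0$.

(a) For every $P\in\mathcal P$, $P\{S_n(R^*)\ge\tau-1\}\le Ce^{-c\tau\lambda}$.

(b) For every $P\in\mathcal P_{n/\lambda}(r_0)$, with probability at least $1-Ce^{-c\tau\lambda}$, all $R\in\Theta$ with $S_n(R)\le\tau$ satisfy
$$\|R(0)-r(0)\|\le C_0\,\tau^\gamma\,\delta_{n/\lambda}(r_0).$$

Only $C_0$ depends on $r_0$.

Proof. (a) Apply Lemma 3.2(b) with $\delta=\Delta(R^*)$ and $t=\tau\lambda/2$. Since $\Lambda^*(\delta)\ge\lambda$, it gives $S_n(R^*)\le C+\tau/2$. This is less than $\tau-1$ if $\tau_0$ is large.

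(b) Put $\delta_*=\delta_{n/\lambda}(r_0)$ and $t_\delta=\tau\lambda(1+|\log(\delta/\delta_*)|)$. Apply Lemma 3.2(b) at every dyadic $\delta$, with $t=t_\delta$. The exceptional probabilities sum to at most $Ce^{-c\tau\lambda}$. We work outside the exceptional events, and from now on constants may depend on $r_0$.

Let $T=1-\|R_{r_0}\|^2$. By (2.1) and the definition of the neighborhood,

$$\big|V^*-|T|\big|\le C\delta+\delta_*\qquad\text{on }U_\delta. \tag{3.4}$$

Hence $\Lambda^*(\delta)\asymp nI(|T|,\delta)\asymp nI(v_0,\delta)$ for $\delta\ge\delta_*/2$. By (2.2) and Lemma 2.2(a),

$$\Lambda^*(\delta_*)\asymp\lambda,\qquad\Lambda^*(\delta)\le C\Lambda^*(\delta/2)\quad\text{for }\delta_*\le\delta\le1. \tag{3.5}$$

Suppose that $S_n(R)\le\tau$, and write $\Delta=\Delta(R)$, $\theta=\Delta/\delta_*$ and $J=J_\Delta(R)$. Since $-\Psi_\Delta(R^*,R)=\Psi_\Delta(R,R^*)\le\tau\Lambda_R(\Delta)$, we have

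$$J\le C\{\tau\Lambda_R(\Delta)+\Lambda^*(\Delta)+t_\Delta\}.$$

Inserting the first bound of Lemma 3.2(a) and solving for $J$ gives

$$J\le C\{\tau^2\Lambda^*(\Delta)+t_\Delta\}. \tag{3.6}$$

We first show that the window selected by $R$ is of the right order.

If $\theta\le1$, the monotonicity of $\Lambda^*(\delta)/\delta$ and (3.5) give $\Lambda^*(\Delta)\le C\theta\lambda$. Then $J\le C\tau^2\lambda(1+|\log\theta|)$ by (3.6), and Lemma 3.2(a) yields

$$\lambda\le\Lambda_R(\Delta)\le C\theta\lambda+C\tau\lambda\{\theta(1+|\log\theta|)\}^{1/2}\le C\tau\lambda\,\theta^{1/3}.$$

Thus $\theta\ge c\tau^{-3}$.

If $\theta>1$, then $\Lambda^*(\Delta)\ge c\theta\lambda$, so (3.6) becomes $J\le C\tau^2\Lambda^*(\Delta)$. By the definition of $\Delta$, $\Lambda_R(\Delta/2)<\lambda$. Also $J_{\Delta/2}(R)\le2J$. Now (3.5) and the second bound of Lemma 3.2(a), applied at $\Delta/2$, give

$$\Lambda^*(\Delta)\le C\Lambda^*(\Delta/2)\le C\lambda+C\tau\{\lambda\Lambda^*(\Delta)\}^{1/2}.$$

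Thus $\Lambda^*(\Delta)\le C\tau^2\lambda$ and $\theta\le C\tau^2$.

In both cases,

$$c\tau^{-3}\le\theta\le C\tau^2,\qquad J\le C\tau^4\lambda. \tag{3.7}$$

Finally, let $D=R-R^*$. By (3.4) and (3.7), $\Delta+V^*\le C\tau^3(\Delta+|T|)$ on $U_\Delta$. Therefore

$$n\int_{U_\Delta}\frac{\|D\|^2}{\Delta+|T|+\|D\|}\,du\le C\tau^3J\le C\tau^7\lambda .$$

By Lemma 2.2(a) and the monotonicity of $I$,

$$nI(|T|,\Delta)\ge c\lambda\min(1,\theta)^{2+d/s}\ge c\lambda\,\tau^{-6-3d/s}.$$

Lemma 2.2(b) now gives $\|D(0)\|\le C\Delta\,\tau^{13+3d/s}\le C\tau^\gamma\delta_*$. Since $D(0)=R(0)-r(0)$, the proof is complete. ∎

PROOF OF THEOREM 3.2. If $S_n(R^*)<\tau-1$, then $S_n(\hat R)<\tau$. Moreover,

$$\|\hat g_n-g(0)\|\le2\|\hat R(0)-r(0)\|/\|r(0)\|.$$

For large $n/\lambda$ we have $\|r(0)\|\ge\|r_0(0)\|/2$ throughout $\mathcal P_{n/\lambda}(r_0)$. Lemma 3.3 then gives, for all $\tau\ge\tau_0$,

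$$\sup_{P\in\mathcal P_{n/\lambda}(r_0)}P\big\{\|\hat g_n-g(0)\|>C_1\tau^\gamma\delta_{n/\lambda}(r_0)\big\}\le Ce^{-c\tau\lambda}, \tag{3.8}$$

with $C_1$ depending on $r_0$. Take $\lambda=1$ and integrate this tail. ∎

REMARK 3.2. Let $s\le1$ and $\|r(0)\|=1$. The normalized kernel average of Boente and Fraiman (1991), with the uniform kernel and $h=n^{-1/(s+d)}$, then has error $O_P(\delta_n(r))$. Indeed, the window contains a number of carriers of order $nh^d=h^{-s}$. Given the carriers, the bias is $O(h^s)$ and each response in the window has variance $O(h^s)$. This window is of smaller order than the usual $n^{-1/(2s+d)}$. The estimate $\hat g_n$ makes the choice from the data.

**Strong convergence rates.**

For $2^j\le n<2^{j+1}$ and $j$ large, let $g_n^\dagger$ be the estimate computed from the first $2^j$ observations with $\lambda=\log j$.

THEOREM 3.3. For every $P\in\mathcal P$,

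$$\|g_n^\dagger-g(0)\|=O\big(\delta_{n/\log\log n}(r)\big)\quad\text{a.s.}$$

In particular, for $s=1$ and $\|r(0)\|=1$ the error is $O\{(\log\log n/n)^{1/(d+1)}\}$ a.s.

Proof. Apply (3.8) with $r_0=r$ and a fixed $\tau\ge\max(\tau_0,2/c)$. The exceptional probabilities are $O(j^{-2})$, so the Borel–Cantelli lemma applies. By Theorem 2.1, $\delta_{2^j/\log j}(r)$ has the order of $\delta_{n/\log\log n}(r)$. ∎

**Confidence regions.**

Let $\lambda=1$ and $0<\alpha<1$. Choose $\tau_\alpha\ge\tau_0$ so that the bound in Lemma 3.3(a) is at most $\alpha$. This choice does not depend on $P$. Define

$$\hat\rho_n=\sup\Big\{\Big\|\frac{R(0)}{\|R(0)\|}-\hat g_n\Big\|:\ R\in\Theta,\ R(0)\ne0,\ S_n(R)<\tau_\alpha\Big\},$$

with $\sup\emptyset=0$. Let $\hat{\mathcal R}_n=\{y\in\mathcal S_{p-1}:\|y-\hat g_n\|\le\hat\rho_n\}$.

THEOREM 3.4. For all $n\ge n_0$ and $P\in\mathcal P$,
$$P\{g(0)\in\hat{\mathcal R}_n\}\ge1-\alpha .$$
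For each $P\in\mathcal P$, $E_P\,\hat\rho_n^{\,2}=O(\delta_n(r)^2)$.

Proof. If $S_n(R^*)<\tau_\alpha$, then $g(0)=R^*(0)/\|R^*(0)\|$ belongs to $\hat{\mathcal R}_n$. So Lemma 3.3(a) gives the coverage.

For $\tau\ge\tau_\alpha$, apply Lemma 3.3 with $r_0=r$. With probability at least $1-Ce^{-c\tau}$, the estimate $\hat g_n$ and all the directions in the supremum are within $2C_0\tau^\gamma\delta_n(r)/\|r(0)\|$ of $g(0)$. Integrating the tail proves the second statement. ∎

By Theorem 3.1(b), the order of the radius cannot be reduced under $P_r$, for any $r$ with $\|r\|_s<L$.

**4. Some extensions and limitations.**

*Radial weights.* Call a region *radial* if it depends on the sample only through the pairs $(\|X_i\|,Y_i)$. This covers regions built from nearest neighbor weights or from radial kernels of any order, including those whose bandwidth is selected from these pairs.

Let $\bar v_0(u)$ be the average of $v_0$ over the sphere of radius $\|u\|$ about $0$. Let $\bar\delta_n$ be the root of $nI(\bar v_0,\delta)=1$.

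THEOREM 4.1. Under the assumptions of Theorem 3.1, every sequence of radial regions honest at level $1-\alpha$ satisfies
$$\liminf_nP_{r_0}\{\operatorname{diam}\mathcal R_n\ge c\,\bar\delta_n\}\ge1-3\alpha,$$
where $c$ depends also on $r_0$ and $\alpha$.

Proof. Repeat the proof of Theorem 3.1(b) with $\delta=\bar\delta_n$. Under $P_0$, the law of $Y$ given $\|X\|=\|u\|\le1$ has the form $A+w\sigma$, where $w\ge f_0\bar v_0(u)/(2f_1)$ by H1. Since $\phi$ is radial, the corresponding law under $P_1$ is the perturbation to which (3.2) applies. So the two laws of $(\|X\|,Y)$ satisfy $nH^2\le C\eta\,nI(\bar v_0,\delta)=C\eta$. The rest of the proof is unchanged. ∎

For example, let $s>2$, $d\ge3$ and $v_0\asymp u_1^2$, so that $\bar v_0\asymp\|u\|^2$. By Remark 2.1, honest radial regions cannot shrink faster than $n^{-s/(2s+d-2)}$ under $P_{r_0}$. The cap $\hat{\mathcal R}_n$ shrinks at the rate $n^{-2s/(3s+2d-2)}$, which is faster by a power of $n$.

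*Uniformity.* The constants in our upper bounds depend on $r$. The next example shows that for confidence regions this dependence cannot in general be removed.

PROPOSITION 4.1. Let $d=1$, $s>2$, $0<\alpha<1/3$ and

$$\beta=\frac2{3s}+\frac{s-1}{2s-1}<\frac23 .$$

There are regression functions $r^{(n)}$ of laws in $\mathcal P$, with $\delta_n(r^{(n)})=O(n^{-2/3})$, such that every sequence of regions honest at level $1-\alpha$ satisfies
$$\liminf_nP_{r^{(n)}}\{\operatorname{diam}\mathcal R_n\ge cn^{-\beta}\}\ge1-3\alpha,$$
where $c$ depends also on $\alpha$.

Proof. Put $\delta=n^{-2/3}$, $a=\delta^{1/s}/2$, $h=n^{-1/(2s-1)}$ and $b=h^{s-1}$. Since $s>2$, we have $a\le h$ and $b^2\le\delta$. On $U$ let

$$r^{(n)}=(1-w)e_1,\qquad w(u)=c_0\{(u-a)^2+b^2\},$$

with $c_0$ so small that $w\le1/2$ and $\|r^{(n)}\|_s\le1$. For large $n$, the interval $[a,a+\delta^{1/2}]$ lies in $U_\delta$, and the variance function $v$ of $r^{(n)}$ is at most $C\delta$ on it. So $nI(v,\delta)\ge c$, and the monotonicity of $I(v,\delta)/\delta$ gives $\delta_n(r^{(n)})=O(\delta)$.

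Let $\phi(u)=\eta b(u-a)\chi(u/h)$. Then $\|\phi\|_s\le C\eta$, and $|\phi|\le w$ when $\eta\le2c_0$. In $P_{r^{(n)}}$, replace the component $w\sigma$ by $(w+\phi\,e_2'y)\sigma$, where $e_2$ is the second canonical vector. This adds $\phi e_2/p$ to the regression function, so the new law is in $\mathcal P$ for small $\eta$.

The mean direction at $0$ moves by at least $\eta ab/p=\eta n^{-\beta}/(2p)$, while

$$nH^2\le nf_1\int_U\frac{\phi^2}w\,du\le C\eta^2nb^2h=C\eta^2 .$$

Conclude as in Theorem 3.1(b). ∎

*Binary responses.* Lemmas 3.2 and 3.3 do not use $p\ge2$, and they bound the error of $\hat R(0)$ itself. In the proof of Theorem 3.1 one may take $e=0$, which moves $r_0(0)$ by $\eta\delta\|r_0(0)\|$. Hence, when $\|r_0\|_s<L$ and $r_0(0)\ne0$, the sequence $\delta_n(r_0)$ is also the local minimax rate for the vector $r(0)$, for every $p\ge1$. For $p=1$ this gives the rate for a conditional probability at a point where it equals $0$ or $1$, for every $s>0$ and with no flatness condition.
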